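# Sequential Multipliers and Duality in Convex Stochastic Programming with φ-Divergence Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle proved that, when only the right hand sides are random, the φ-divergence penalty program is dual to maximizing a certainty equivalent of the Lagrangian dual function. This duality fails for random coefficients. We restore it by forming the Lagrangian over $N$ independent trials and letting each multiplier depend on the earlier trials. The resulting dual is concave, and for $N=1$ it is theirs. For convex constraints on a compact convex set, under a Lipschitz or a moment condition, the dual values converge to the primal value without a constraint qualification. Under the Lipschitz condition and a bound on the multipliers, the gap is at most a dimension-free constant times $N^{-1/2}$, and the constant is best possible for every superlinear φ. Under the Lipschitz condition and a Slater type condition, the gap is $O(N^{-1}\log N)$ for almost every linear perturbation of the objective, and this order cannot be improved.

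**Key Words:** Stochastic Programming, φ-divergence, Certainty Equivalent, Duality Gap, Nonanticipative Multipliers, Proximal Method.

## 1. Introduction

We study the stochastically constrained program

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x,b)\le 0,\ x\in X\},$$

where $X\subset\mathbb R^n$ is closed and convex, $b$ is a random vector, and $g_0$ and the $m$ components of $g$ are convex in $x$. Extending Ben-Tal [3], Ben-Tal and Teboulle [4] replace (SP) by

$$(DP)_\phi\qquad V:=\inf_{x\in X}\{g_0(x)+P_\phi(x)\}=\inf_{x\in X}\ \sup_{y\ge0}\ S(L_b(x,y)).$$

The penalty $P_\phi$ measures, in φ-divergence, how far the law of $b$ must be moved for the constraints to hold in the mean. In the second expression $L_b(x,y)=g_0(x)+y^Tg(x,b)$ is the Lagrangian, and $S$ is the certainty equivalent generated by φ.

Their main duality result [4, Theorem 6.1 and Lemma 6.1] concerns random right hand sides, $g(x,b)=b-G(x)$. Under a Slater type condition it gives

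$$V=\max_{y\ge0}\ S\Big(\inf_{x\in X}L_b(x,y)\Big).\tag{1.1}$$

The proof depends on the fact that $x$ and $b$ enter separately. Once a coefficient is random, $(DP)_\phi$ need not be convex, and even the exchange of inf and sup may fail (Example 3.1). Three questions arise:

(1) Is there a concave dual of the type (1.1), with no gap, for general convex stochastic constraints?

(2) Does it require a constraint qualification?

(3) How well can it be approximated by a problem of finite horizon?

Our answer uses independent copies $b_1,\dots,b_N$ of $b$. The multiplier $y_j$ is chosen after $b_1,\dots,b_{j-1}$ are seen, while $x$ is chosen once, after all the trials. With $S^N$ the $N$-fold iterate of $S$, the dual is

$$(DD_N)\qquad D_N:=\sup_{y_1,\dots,y_N}\ \frac1N\,S^N\Big(\inf_{x\in X}\sum_{j=1}^N L_{b_j}(x,y_j)\Big).$$

For $N=1$ this is the problem in (1.1). Our main result, Theorem 5.1, states that

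$$V=\sup_N D_N=\lim_{N\to\infty}D_N$$

when $X$ is compact and the random part of $g$ satisfies a Lipschitz or a moment condition. No constraint qualification is needed.

Suppose further that the random part is $\ell$-Lipschitz in $x$, that multipliers of norm at most $R$ suffice in the primal, and that $X$ lies in a ball of radius $\rho$. Theorem 5.2 then gives

$$0\le V-D_N\le R\ell\rho/\sqrt N .$$

Random right hand sides have $\ell=0$, and in that case the theorem also yields (1.1) for unbounded $X$. For $\ell>0$ the gap need not vanish at any finite $N$.

Later work on the inner problem, which defines $P_\phi(x)$ for fixed $x$, is extensive; see Léonard [14] and Csiszár and Matúš [8]. It does not concern the exchange of $x$ and $y$. Jiang and Xie [10] show that minimizing jointly over decisions and distributions is NP-hard in general. In a finite model with perturbed probabilities, Breytmann, Deride and Hernández [7] identify a duality gap with the value of perfect information, which vanishes when the scenarios share a minimizer.

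The closest result to ours in form is Lacker's non-exponential Sanov theorem [12]. It gives the limit of iterated convex risk measures, such as $S^N$, evaluated at a fixed function of the empirical measure. It involves no multipliers, and it is their adaptive choice that closes the gap here. Lower bounds from replicated samples in the risk-neutral case appear in [13], [15]. Predictable bets followed by optimization over a nuisance parameter appear in sequential testing [18].

Our method comes from online learning. Using a no-regret algorithm to construct a strategy for the opposite player is the idea behind the reduction in [1] for Blackwell's approachability theorem [6]. The telescoping estimate is that of [9], [11], [19], and the separate treatment of the deterministic part follows the idea of [16]. To our knowledge, the dual $(DD_N)$ and the duality theorems for it are new.

Section 2 collects the properties of $S$ and $S^N$. Section 3 introduces the dual, Section 4 constructs the multipliers, and Section 5 proves the duality theorems. Section 6 shows that the bound above is the exact worst case when φ is superlinear, and determines the rate for generic objectives.

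## 2. The Certainty Equivalent and Its Iterates

The following assumptions hold throughout. The vector $b$ takes values in a Borel set $T\subset\mathbb R^k$, and $X$ is nonempty, closed and convex. The functions $g_0$ and $g_i(\cdot,t)$, $t\in T$, are finite and convex on $\mathbb R^n$. Each $g_i(x,\cdot)$ is Borel, with $E|g_i(x,b)|<\infty$.

The kernel $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$. It is *superlinear* if $\phi(s)/s\to\infty$, or equivalently if its conjugate $\phi^*$ is finite. The associated utility is

$$u(v):=-\phi^*(-v)=\inf_{s\ge0}\{sv+\phi(s)\},\qquad u(-\infty):=-\infty .$$

It is concave, nondecreasing and upper semicontinuous, with $u(0)=0$ and $u(v)\le v$.

Fix a penalty parameter $p>0$. For a random variable $Z$ with values in $[-\infty,\infty)$ and $EZ^+<\infty$, let

$$S(Z):=\sup_{\eta\in\mathbb R}\Big\{\eta+p\,Eu\Big(\frac{Z-\eta}{p}\Big)\Big\}.\tag{2.1}$$

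This is the new certainty equivalent of [4], now called the optimized certainty equivalent [5]. We take the representation [4, (4.6)] as the definition of the penalty:

$$P_\phi(x):=\sup_{y\ge0}S(y^Tg(x,b)).$$

A *density* is a function $f=f(b)\ge0$ with $Ef=1$. The first lemma is standard.

**Lemma 2.1.**

(a) $S$ is nondecreasing and concave, $S(0)=0$, and $S(Z+w)=S(Z)+w$ for constant $w$.

(b) $S(Z)\le EZ$. For a density $f$ with $E|fZ|<\infty$, we have $S(Z)\le E(fZ)+pE\phi(f)$.

(c) If $W$ is an integrable random vector, then $y\mapsto S(y^TW)$ is upper semicontinuous.

*Proof:* Part (a) follows from the properties of $u$ and a shift of $\eta$. For (b), insert $u(v)\le v$ or $u(v)\le fv+\phi(f)$ in (2.1).

For (c), let $y^\nu\to y$ with $S((y^\nu)^TW)\to\alpha>-\infty$, and let $\eta_\nu$ attain (2.1) within $1/\nu$. The supremand in (2.1) is at most $(1-s)\eta+sEZ+p\phi(s)$ for every $s>0$. Taking $s=1/2$ and $s=2$ shows that $(\eta_\nu)$ is bounded. Pass to a convergent subsequence. Since $u$ is upper semicontinuous and $u(v)\le v$, Fatou's lemma gives $S(y^TW)\ge\alpha$. □

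Call a Borel function $Z:T^N\to[-\infty,\infty)$ *admissible* if $Z\le\sum_j\psi(t_j)$ for some finite Borel $\psi\ge0$ with $E\psi(b)<\infty$. Define

$$Z_N:=Z,\qquad Z_{j-1}(t_1,\dots,t_{j-1}):=S\big(Z_j(t_1,\dots,t_{j-1},b)\big),\qquad S^N(Z):=Z_0 .$$

The expectation in (2.1) is nonincreasing in $\eta$, so rational $\eta$ suffice there. Hence each $Z_j$ is Borel, and it is admissible by Lemma 2.1(b).

By induction, $S^N$ is nondecreasing and concave, commutes with adding constants, and satisfies $S^N(Z)\le EZ(b_1,\dots,b_N)$. For the relative entropy kernel $\phi(s)=s\log s-s+1$, we have $S^N(Z)=-p\log Ee^{-Z/p}$.

**Lemma 2.2.** Let $Z$ be admissible. Let $W_j:T^j\to\mathbb R$ be such that each $W_j(t_1,\dots,t_{j-1},b)$ is a random variable with integrable positive part. If

$$Z\ge\sum_{j=1}^N W_j\quad\text{and}\quad S\big(W_j(t_1,\dots,t_{j-1},b)\big)\ge\alpha_j\quad\text{for all } j,\ t_1,\dots,t_{j-1},$$

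then $S^N(Z)\ge\sum_j\alpha_j$. The same holds with all three inequalities reversed.

*Proof:* Lemma 2.1(a) and backward induction give $Z_j\ge\sum_{i\le j}W_i+\sum_{i>j}\alpha_i$. The reversed case is identical. □

## 3. A Sequential Dual of $(DP)_\phi$

A *policy* $\mathbf y=(y_1,\dots,y_N)$ consists of bounded Borel maps $y_j:T^{j-1}\to\mathbb R^m_+$; thus $y_1$ is a constant. Its Lagrangian dual function is

$$h_{\mathbf y}(t_1,\dots,t_N):=\inf_{x\in X}\sum_{j=1}^NL_{t_j}\big(x,y_j(t_1,\dots,t_{j-1})\big).$$

This function is admissible: the infimum may be taken over a countable dense set, and any fixed $x$ supplies an upper bound. Problem $(DD_N)$ is to maximize $N^{-1}S^N(h_{\mathbf y})$ over policies. When $T$ is finite, it has $m(1+|T|+\dots+|T|^{N-1})$ nonnegative variables.

Write $K(x,y):=S(L_b(x,y))$.

**Proposition 3.1.**

(a) $S^N(h_{\mathbf y})$ is concave in $\mathbf y$.

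(b) $D_N\le V$ for every $N$.

(c) If all the $y_j$ are constant, then $N^{-1}S^N(h_{\mathbf y})\le\sup_{y\ge0}\inf_{x\in X}K(x,y)$.

*Proof:* The function $h_{\mathbf y}$ is pointwise concave in $\mathbf y$, and $S^N$ is nondecreasing and concave. This proves (a).

For fixed $x\in X$, apply the reversed form of Lemma 2.2 with $W_j=L_{t_j}(x,y_j)$. Since $K(x,y_j)\le g_0(x)+P_\phi(x)$, we obtain (b). For constant multipliers the same lemma gives the bound $\sum_jK(x,y_j)\le NK(x,N^{-1}\sum_jy_j)$, which proves (c). □

The next example shows that the dependence on earlier trials is necessary.

**Example 3.1** [A gap for every $p$]. Let φ be differentiable at 1, and let $b=\pm1$ with equal probabilities. On $X=[-1,1]^2$, minimize $s$ subject to

$$(b+2)x-s\le0,\qquad (b-2)x-s\le0 .$$

The point $(x,s)=(0,1)$ satisfies both constraints strictly. With $v=y_1+y_2$,

$$K=(1-v)s+2(y_1-y_2)x+S(vbx).$$

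At $(0,0)$ we have $K=0$ for all $y$. At any point, one of the two unit vectors $y$ gives $K\ge|x|$. Hence $V=0$.

On the other hand, $\inf_XK\le-|1-v|+S(vb)$. Lemma 2.1(b) with $f=1-\epsilon b$ and small $\epsilon$ shows that $S(vb)<0$ for $v>0$. The upper bound is therefore continuous and negative on $[0,\infty)$, and it tends to $-\infty$. Thus $\sup_y\inf_XK<V$. Both (1.1) and the minimax equality fail, and constant policies leave a fixed gap for all $N$.

We shall use one of two conditions on the constraints.

**(L)** There are finite convex functions $\bar g_i$ and a constant $\ell\ge0$ such that $r_i(\cdot,t):=g_i(\cdot,t)-\bar g_i$ is $\ell$-Lipschitz on $X$ for all $i$ and $t$.

**(E)** The kernel φ is superlinear, and $E\phi^*(cB(b))<\infty$ for all $c>0$, where $B(t):=\sup_{x\in X}\max_i|g_i(x,t)|$.

Linear constraints with a bounded random matrix and an integrable right hand side satisfy (L). If only the right hand side is random, then $\ell=0$. On a compact $X$, linear constraints with Gaussian data satisfy (E) for the relative entropy.

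For $y\ge0$ put $|y|:=\sum_iy_i$, and define

$$Y_R:=\{y\ge0:|y|\le R\},\qquad F_R(x):=\max_{y\in Y_R}K(x,y),\qquad V_R:=\inf_XF_R\le V.$$

The maximum is attained by Lemma 2.1(c), and it is finite because $K(x,0)=g_0(x)$. The equality $V_R=V$ says that multipliers of norm at most $R$ suffice in the primal.

**Lemma 3.1.** Let $R>0$. Then $V_R=V$ in each of the following cases.

(a) There are $\hat x\in X$ and $\delta>0$ with $g_i(\hat x,t)\le-\delta$ for all $i,t$, and $R\delta\ge g_0(\hat x)-\inf_Xg_0$.

(b) Condition (L) holds with $\ell=0$, $V>-\infty$, some $\hat x\in X$ has $\Pr\{g_i(\hat x,b)<0\text{ for all }i\}>0$, and $R$ is large enough.

(c) There are $\delta>0$ and a density $f$ such that $fg_i(x,b)$ is integrable with mean at most $-\delta$ for all $i$ and $x\in X$, and $R\delta\ge pE\phi(f)$.

*Proof:* In case (c), Lemma 2.1(b) gives $K(x,y)<K(x,0)$ for $|y|>R$. Hence $F_R=g_0+P_\phi$ on $X$.

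For the other cases fix $x\in X$. The function $s\mapsto F_s(x)$ is finite, concave and nondecreasing. A supergradient $\epsilon\ge0$ at $s=R$ satisfies

$$K(x,y)\le F_R(x)+\epsilon(|y|-R)\qquad\text{for all }y\ge0.\tag{3.1}$$

Given $\delta>0$, put $\theta=\epsilon/(\epsilon+\delta)$ and $x_\theta=(1-\theta)x+\theta\hat x$. Note that $(1-\theta)\epsilon=\theta\delta$.

In case (a), convexity of $g$ and (3.1) give, for all $y\ge0$,

$$K(x_\theta,y)\le g_0(x_\theta)-g_0(x)+K(x,(1-\theta)y)-\theta\delta|y|\le\theta R\delta+F_R(x)-\epsilon R\le F_R(x).$$

Hence $V\le F_R(x)$.

In case (b), choose $\delta>0$ so that the event $A=\{g_i(\hat x,b)\le-2\delta\text{ for all }i\}$ has positive probability. For small $\tau>0$, the density $f=\tau+(1-\tau)1_A/\Pr(A)$ satisfies $E(fg_i(\hat x,b))\le-\delta$ for all $i$. Thus

$$K(\hat x,y)\le C-\delta|y|,\qquad C:=g_0(\hat x)+pE\phi(f)<\infty .$$

Since $\ell=0$, the function $K$ is convex in $x$. Combining the last bound with (3.1) yields $V\le(1-\theta)(F_R(x)-\epsilon R)+\theta C$. Equivalently,

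$$(1-\theta)(F_R(x)-V)\ge\theta\,(R\delta-C+V).$$

The right side is nonnegative once $R\delta\ge C-V$. □

## 4. Construction of the Multipliers by Proximal Steps

In this section only, we weaken the convexity of the objective. We assume that $g_0-\frac\mu2\|\cdot\|^2$ is finite and convex, where $\mu$ may have either sign. Let $\lambda_j=\lambda_0+j\mu$, with $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_N>0$. For $z\in X$, $y\ge0$ and $t\in T$ define

$$M_j(z,y,t):=\min_{x\in X}\Big\{L_t(x,y)+\frac{\lambda_{j-1}}2\|x-z\|^2\Big\}.\tag{4.1}$$

The minimand is strongly convex with modulus $\lambda_j$, so it has a unique minimizer. Also $M_j(z,y,t)\le L_t(z,y)$, so $S(M_j(z,y,b))$ is defined.

The first lemma reduces the $N$-stage problem to one stage.

**Lemma 4.1.** Let $\pi_j:X\to\mathbb R^m_+$ be bounded Borel maps such that

$$S\big(M_j(z,\pi_j(z),b)\big)\ge\alpha_j\qquad\text{for all }z\in X,\ j=1,\dots,N.$$

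Then for each $a\in X$ there is a policy, with $y_j$ taking values in $\pi_j(X)$, for which

$$S^N\Big(\inf_{x\in X}\Big\{\sum_{j=1}^NL_{b_j}(x,y_j)+\frac{\lambda_0}2\|x-a\|^2\Big\}\Big)\ge\sum_{j=1}^N\alpha_j.\tag{4.2}$$

*Proof:* Put $z_0=a$. Recursively, let $y_j=\pi_j(z_{j-1})$, and let $z_j$ be the minimizer in $M_j(z_{j-1},y_j,t_j)$. The minimand is continuous in $x$ and Borel in $(t_1,\dots,t_j)$, so its unique minimizer is Borel [17, Theorem 14.37]. Hence $\mathbf y$ is a policy.

By strong convexity, for every $x\in X$,

$$L_{t_j}(x,y_j)+\frac{\lambda_{j-1}}2\|x-z_{j-1}\|^2\ \ge\ M_j(z_{j-1},y_j,t_j)+\frac{\lambda_j}2\|x-z_j\|^2 .$$

On summing over $j$, the quadratic terms telescope. The infimum in (4.2) is therefore at least $\sum_jM_j(z_{j-1},y_j,t_j)$. Now apply Lemma 2.2. □

Under (L), suitable maps $\pi_j$ come from a fixed point.

**Lemma 4.2.** Assume (L), and let $R>0$. There are Borel maps $\pi_j:X\to Y_R$ satisfying the hypothesis of Lemma 4.1 with

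$$\alpha_j=V_R-\frac{R^2\ell^2}{2\lambda_j}.$$

*Proof:* Write $\bar L(x,y)=g_0(x)+y^T\bar g(x)$, so that $K(x,y)=\bar L(x,y)+S(y^Tr(x,b))$. By Lemma 2.1(a),

$$S(y^Tr(x',b))\le S(y^Tr(x,b))+R\ell\|x-x'\|\qquad(x,x'\in X,\ y\in Y_R).$$

Hence $K:X\times Y_R\to[-\infty,\infty)$ is continuous in $x$. With Lemma 2.1(c), it is also jointly upper semicontinuous.

The sets $\Gamma(x):=\operatorname{argmax}_{y\in Y_R}K(x,y)$ are nonempty, convex and compact. The graph of $\Gamma$ is closed. Indeed, if $x_\nu\to x$ and $\Gamma(x_\nu)\ni y_\nu\to y$, then for every $y'\in Y_R$,

$$K(x,y)\ge\limsup K(x_\nu,y_\nu)\ge\lim K(x_\nu,y')=K(x,y').$$

Fix $j$, and let $\bar x(z,y)$ minimize $\bar L(x,y)+\frac{\lambda_{j-1}}2\|x-z\|^2$ over $X$. This function is jointly continuous, strongly convex in $x$, and coercive in $x$ uniformly for bounded $(z,y)$. So $\bar x$ is continuous.

For each $z$, the correspondence $y\mapsto\Gamma(\bar x(z,y))$ on the compact convex set $Y_R$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. The set of fixed points, as a correspondence in $z$, has a closed graph in $X\times Y_R$. It therefore has a Borel selection $\pi_j$ [17, Corollary 14.6].

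Let $y=\pi_j(z)$ and $\bar x=\bar x(z,y)$. For all $x\in X$ and $t\in T$, strong convexity and (L) give

$$
\begin{aligned}
L_t(x,y)+\frac{\lambda_{j-1}}2\|x-z\|^2
&\ge \bar L(\bar x,y)+\frac{\lambda_j}2\|x-\bar x\|^2+y^Tr(\bar x,t)-R\ell\|x-\bar x\|\\
&\ge L_t(\bar x,y)-\frac{R^2\ell^2}{2\lambda_j}.
\end{aligned}
$$

Take the minimum over $x$ and apply $S$. Since $y\in\Gamma(\bar x)$, we have $K(\bar x,y)=F_R(\bar x)\ge V_R$, which proves the lemma. □

## 5. The Duality Theorem for General Convex Constraints

The objective $g_0$ is again convex. We can now prove the main result.

**Theorem 5.1.** Let $X$ be compact, and assume (L) or (E). Then

$$\inf(DP)_\phi=\sup_ND_N=\lim_{N\to\infty}D_N,$$

where the common value may be $+\infty$.

*Proof:* By Proposition 3.1(b), it suffices to show that $\liminf D_N\ge\alpha$ for each real $\alpha<V$.

Assume (L), and let $X$ lie in a ball of radius $\rho$ with center $a$. Projecting $a$ on $X$, we may suppose $a\in X$. Lemmas 4.1 and 4.2, with $\mu=0$ and $\lambda_0=\lambda>0$, give

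$$ND_N\ge NV_R-\frac{NR^2\ell^2}{2\lambda}-\frac{\lambda\rho^2}2 .$$

Optimizing over $\lambda$, we obtain

$$D_N\ge V_R-R\ell\rho/\sqrt N.\tag{5.1}$$

Each $F_R$ is lower semicontinuous, being a supremum of continuous functions, and $F_R$ increases to $g_0+P_\phi$ as $R\to\infty$. The nested compact sets $\{x\in X:F_R(x)\le\alpha\}$ thus have empty intersection, so one of them is empty. For that $R$ we have $V_R\ge\alpha$, and (5.1) completes this case.

Assume (E), and let $d$ be the diameter of $X$. Denote by $M^\lambda$ the function (4.1) with coefficient $\lambda$. For each $a\in X$ choose $y_a\ge0$ with $K(a,y_a)>\alpha$. As $\lambda\uparrow\infty$,

$$\min_Xg_0-|y_a|B(t)\ \le\ M^\lambda(a,y_a,t)\ \uparrow\ L_t(a,y_a).$$

By (E), $u$ is finite and continuous. Moreover, (E) and convexity of $\phi^*$ show that $u(-c_1-c_2B(b))$ is integrable for all $c_1,c_2\ge0$. Monotone convergence therefore applies in (2.1) for each $\eta$. Hence $S(M^{\lambda_a}(a,y_a,b))>\alpha$ for some $\lambda_a>0$.

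The function $M^\lambda(\cdot,y,t)$ is Lipschitz on $X$ with constant $\lambda d$, uniformly in $t$. Consequently $S(M^{\lambda_a}(z,y_a,b))>\alpha$ for all $z$ in a relatively open neighborhood $U_a$ of $a$.

Cover $X$ by $U_{a_1},\dots,U_{a_q}$, and put $\lambda=\max_i\lambda_{a_i}$. Let $\pi(z)=y_{a_i}$, where $i$ is the first index with $z\in U_{a_i}$. Since $M^\lambda$ is nondecreasing in $\lambda$, Lemma 4.1 applies with $\mu=0$, $\lambda_0=\lambda$, $\pi_j=\pi$ and $\alpha_j=\alpha$. It gives $D_N\ge\alpha-\lambda d^2/(2N)$. □

With bounded multipliers the gap can be estimated explicitly.

**Theorem 5.2.** Assume (L). Suppose that $V$ is finite and that $V_R=V$ for some $R>0$.

(a) If $\ell=0$, then (1.1) holds, and the maximum is attained in $Y_R$.

(b) If $X$ lies in a ball of radius $\rho$, then
$$V-D_N\le\frac{R\ell\rho}{\sqrt N}.$$

(c) If $g_0$ is strongly convex with modulus $\mu>0$, then
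$$V-D_N\le\frac{R^2\ell^2(1+\log N)}{2\mu N}.$$

(d) If $X$ has finite diameter $d$, and $F_R(x)\ge V+\frac\gamma2\|x-x^*\|^2$ on $X$ for some $x^*\in X$ and $\gamma>0$, then
$$V-D_N\le\frac{\gamma d^2}{2N}+\frac{R^2\ell^2(1+\log N)}{2\gamma N}.$$

In (a) and (c) the set $X$ may be unbounded.

*Proof:* (a) Fix $a\in X$. Use Lemmas 4.1 and 4.2 with $N=1$, $\mu=0$ and $\lambda_0=1/\nu$. They provide $y^\nu\in Y_R$ such that

$$K(x,y^\nu)+\frac{\|x-a\|^2}{2\nu}\ge V\qquad\text{for all }x\in X.$$

By upper semicontinuity, a cluster point $y^*$ of $(y^\nu)$ satisfies $\inf_XK(\cdot,y^*)\ge V$. Since $r(x,t)$ does not depend on $x\in X$, Lemma 2.1(a) gives $S(\inf_XL_b(\cdot,y^*))=\inf_XK(\cdot,y^*)$. Weak duality completes the proof.

(b) This is (5.1).

(c) Use the two lemmas with $\lambda_0=0$ and $\lambda_j=j\mu$, and note that $\sum_{j\le N}1/j\le1+\log N$.

(d) Apply the two lemmas to the objective $g_0-\frac\gamma2\|x-x^*\|^2$, with $\mu=-\gamma$, $a=x^*$ and $\lambda_j=(N+1-j)\gamma$. By hypothesis, the value $V_R$ of this modified program is at least $V$. In terms of the original Lagrangian, the expression minimized in (4.2) is

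$$\sum_jL_{b_j}(x,y_j)+\frac\gamma2\|x-x^*\|^2\le\sum_jL_{b_j}(x,y_j)+\frac{\gamma d^2}2 .$$

Since $\sum_j1/\lambda_j\le(1+\log N)/\gamma$, the bound follows. □

**Remark 5.1.** Part (a), with Lemma 3.1(b), recovers [4, Theorem 6.1]; the case $V=-\infty$ follows from weak duality. Our Slater condition asks that the inequalities $G_i(\hat x)>b_i$ hold *jointly* with positive probability, whereas [4] asks this for each $i$ separately. The two conditions agree for independent components.

In general the separate condition does not give attainment. Take $g_0=0$, $G\equiv(-\frac12,-\frac12)$ and $b=(\xi,-\xi)$, where $\xi$ is a fair sign. The dual objective is finite everywhere and equals $s$ at $y=(s,s)$.

**Remark 5.2.** Compactness cannot simply be omitted from Theorem 5.1. Take $X=\mathbb R$, $g_0=-x$ and $g=bx-1$, with $b$ uniform on $\{1,2\}$. Then $-1\le V\le0$. The function $h_{\mathbf y}$ is finite on all of $T^N$ only if $\sum_jy_jt_j\equiv N$. This forces $y_N=0$, then $y_{N-1}=0$, and so on, which is impossible. So $D_N=-\infty$ for all $N$.

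## 6. The Size of the Gap at a Finite Horizon

We first show that Theorem 5.2(b) is exact, including its constant. The use of orthogonal increments is borrowed from the lower bound for online convex games in [2].

**Theorem 6.1.** Fix φ, $N$ and $p,R,\ell,\rho>0$. Suppose that $u(-R\ell\rho/p)>-\infty$, as is always the case for superlinear φ. Over all programs, in all dimensions, that satisfy the hypotheses of Theorem 5.2(b) with these constants,

$$\sup\,(V-D_N)=\frac{R\ell\rho}{\sqrt N}.$$

Programs with a linear objective, one linear constraint and finitely many scenarios suffice to approach the supremum.

*Proof:* Only the lower bound is needed. Let $n>N^2$, $0<\rho'<\rho$ and $\epsilon=(\rho^2-\rho'^2)^{1/2}$. Let

$$X=\{(x,s)\in\mathbb R^n\times\mathbb R:\ \|x\|\le\rho',\ |s|\le\epsilon\},$$

and write $\sigma=\ell\rho s/\epsilon$, which ranges over $[-\ell\rho,\ell\rho]$. Take $b$ uniform on the signed unit coordinate vectors of $\mathbb R^n$, and set

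$$g_0=R\sigma,\qquad g=\ell\,b^Tx-\sigma .$$

Condition (L) holds with $\bar g=-\sigma$, and $X$ lies in a ball of radius $\rho$.

We have $K=(R-y)\sigma+k_x(y)$, where $k_x(y)=S(y\ell b^Tx)$ is concave and $\ell\rho$-Lipschitz. The choice $y=R$ shows that $F_R\ge k_x(R)$. If $\sigma$ is a supergradient of $k_x$ at $R$, then $\sup_{y\ge0}K=k_x(R)$. Hence $V_R=V=\inf_xk_x(R)$.

Put $\kappa=R\ell\rho/p$. Concavity and monotonicity of $u$ give $u(v)\ge-|v|\,|u(-\kappa)|/\kappa$ for $|v|\le\kappa$. Also $E|b^Tx|\le\rho/\sqrt n$. Taking $\eta=0$ in (2.1), we obtain

$$V\ge-p|u(-\kappa)|/\sqrt n.\tag{6.1}$$

For any policy, with $\Sigma=\sum_jy_j$,

$$h_{\mathbf y}=-\ell\rho\,|NR-\Sigma|-\ell\rho'\Big\|\sum_jy_jb_j\Big\|\le0 .$$

With probability at least $1-N^2/n$, the $b_j$ are pairwise orthogonal. On that event $\|\sum_jy_jb_j\|\ge\Sigma/\sqrt N$, and so

$$h_{\mathbf y}\le-\ell\rho'\,\frac{|NR-\Sigma|+\Sigma}{\sqrt N}\le-R\ell\rho'\sqrt N .$$

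Since $S^N\le E$, it follows that $D_N\le-(1-N^2/n)R\ell\rho'/\sqrt N$. Combine this with (6.1), let $n\to\infty$, and then let $\rho'\to\rho$. □

The extremal programs above depend on $N$. For a fixed program with a generic objective, convergence is faster. Write $V(c)$ and $D_N(c)$ for the values when the objective is $g_0(x)+c^Tx$.

**Theorem 6.2.** Let $X$ be compact and assume (L). Suppose that there is a point $\hat x$ as in Lemma 3.1(a), or a density as in Lemma 3.1(c) with $E\phi(f)<\infty$. Then for almost every $c\in\mathbb R^n$,

$$V(c)-D_N(c)=O(N^{-1}\log N).$$

*Proof:* It suffices to treat $c$ in a bounded set. By Lemma 3.1, a single $R$ gives $V_R(c)=V(c)$ for all such $c$. Let $F_R$ refer to the unperturbed objective, and define on $\mathbb R^n$

$$\psi(c)=\min_{x\in X}\{F_R(x)+c^Tx\}.$$

This function is concave and globally Lipschitz. By Alexandrov's theorem it has a second order expansion at almost every $c$ (see [17, Theorem 13.51]). At such a point, with $x^*=\nabla\psi(c)$, there is $\kappa>0$ such that

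$$\psi(c+v)\ge\psi(c)+v^Tx^*-\kappa\|v\|^2 .$$

This holds first for small $v$. By the Lipschitz property it holds for all $v$ after $\kappa$ is enlarged. For $x\in X$, choose $v=(x^*-x)/(2\kappa)$ to obtain

$$F_R(x)+c^Tx\ge\psi(c+v)-v^Tx\ge V(c)+\frac{\|x-x^*\|^2}{4\kappa}.$$

The minimum defining $\psi(c)$ is attained, so $x^*\in X$. Theorem 5.2(d) now applies. □

The logarithm cannot be removed, even for one variable and one linear constraint.

**Theorem 6.3.** Let $\phi(s)=s\log s-s+1$, $p=1$ and $X=[-\frac12,\frac12]$. Let $b=(\xi,\zeta)$, where $\xi$ is a fair sign and $\zeta$ is an independent normal variable with mean 1 and variance 1. Take

$$g_0(x)=-cx,\qquad g(x,b)=(2+\xi)x+\zeta .$$

The hypotheses of Theorem 6.2 hold, and for every $c$ with $|c-2|<1/10$,

$$\liminf_{N\to\infty}\ \frac{N}{\log N}\,(V-D_N)>0 .$$

*Proof:* Condition (L) holds with $\bar g=2x$ and $\ell=1$. The density that moves the mean of $\zeta$ to $-2$ satisfies Lemma 3.1(c).

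A direct computation gives

$$K(x,y)=-cx+(2x+1)y-\tfrac12y^2-\log\cosh(xy).$$

Using $\log\cosh v\le v^2/2$, we find on $X$

$$\sup_{y\ge0}K(x,y)\ge\frac12+(2-c)x+\frac{3x^2-4x^3}{2(1+x^2)}\ge\frac12+(2-c)x+\frac25x^2,$$

with equality at $x=0$. A primal minimizer $x^*$ therefore has $|x^*|<1/4$. The maximizer $y^*$ of $K(x^*,\cdot)$ satisfies $0<y^*\le2x^*+1<2$, and strong concavity gives

$$K(x^*,y)\le V-\tfrac12(y-y^*)^2\qquad(y\ge0).\tag{6.2}$$

Fix a policy, and put

$$\Delta=NV-S^N(h_{\mathbf y}),\qquad \theta_j=\sum_{i\le j}\big((2+\xi_i)y_i-c\big).$$

Since $x^*\pm\frac14\in X$, we have $h_{\mathbf y}\le\sum_jL_{b_j}(x^*,y_j)-|\theta_N|/4$.

Let $Q$ be the law of $(b_1,\dots,b_N)$ with density $\prod_j\exp\{K(x^*,y_j)-L_{b_j}(x^*,y_j)\}$. This is a probability, because each factor has conditional mean one. From $S^N(h_{\mathbf y})=-\log Ee^{-h_{\mathbf y}}$, Jensen's inequality under $Q$, and (6.2), we obtain

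$$\Delta\ge\frac12\sum_{j=1}^Na_j^2+\frac14E_Q|\theta_N|,\qquad a_j:=E_Q|y_j-y^*|.\tag{6.3}$$

We shall show that the two terms cannot both be small.

Under $Q$, given the past, $\xi_j=\pm1$ with probabilities $q_\pm(y_j)$, where $q_\pm(y)=(1+e^{\pm2x^*y})^{-1}$. The conditional characteristic function of $\theta_j-\theta_{j-1}$ is $\chi_\omega(y_j)$, where

$$\chi_\omega(y)=\sum_\pm q_\pm(y)\,e^{\mathrm i\omega((2\pm1)y-c)}.$$

Since $|q_+'|\le|x^*|/2$, changing first the exponents and then the probabilities gives, for $\omega>0$,

$$|\chi_\omega(y)-\chi_\omega(y^*)|\le(3+|x^*|y^*)\,\omega|y-y^*|\le4\omega|y-y^*| .$$

Moreover $|\chi_\omega(y^*)|^2=1-4q_+(y^*)q_-(y^*)\sin^2(\omega y^*)$. Hence $|\chi_\omega(y^*)|\le e^{-\beta\omega^2}$ for $0<\omega\le\frac12$, where $\beta>0$ depends only on $c$. Thus

$$|E_Qe^{\mathrm i\omega\theta_j}|\le e^{-\beta\omega^2}|E_Qe^{\mathrm i\omega\theta_{j-1}}|+4\omega a_j .$$

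By (6.3), $|E_Qe^{\mathrm i\omega\theta_N}|\ge1-4\omega\Delta$. Iterating the last display, we get

$$1-4\omega\Delta\le e^{-\beta\omega^2N}+4\omega\sum_{j=1}^Ne^{-\beta\omega^2(N-j)}a_j.\tag{6.4}$$

Suppose $\Delta\le\log N$, since otherwise there is nothing to prove. For large $N$ and $N^{-1/3}\le\omega\le N^{-1/6}$, both $4\omega\Delta$ and $e^{-\beta\omega^2N}$ are at most $1/4$. The sum in (6.4) is then at least $1/(8\omega)$. Integrate over this range of $\omega$, and use the Cauchy–Schwarz inequality and (6.3):

$$\frac{\log N}{48}\le C\sum_{j=1}^N\frac{a_j}{\sqrt{N-j+1}}\le C\sqrt{2\Delta(1+\log N)},$$

where $C$ depends only on $\beta$. Therefore $\Delta\ge C'\log N$ for large $N$. Both $C'>0$ and the threshold for $N$ are independent of the policy, so taking the supremum over policies proves the theorem. □
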